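# POSTERIOR MERGING WITH DIRICHLET AND GIBBS PREDICTION RULES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider any prior on the distributions of a Polish space, with data generated from that prior. Suppose that the predictive probabilities of the observed values are within Hellinger distance $o_P(n^{-1/2})$ of $(n_j-a)/n$, where the $n_j$ are the frequencies and $0\le a<1$. We show that the predictive law of the ties up to time $Ln$, for every fixed $L$, then merges in total variation with a law of Gibbs form. When $a=0$, it merges with the predictive law of a Dirichlet process with data-dependent total mass. For proper species sampling priors the condition is also necessary, apart from a set of sample sizes of density zero. We also prove an inequality, with the best constant $24/\pi^4$, between the number of species and the distance of the prediction rule from the empirical frequencies. If that distance is $o(n^{-1/2})$ in quadratic mean, the expected number of species is $o(\log^3 n)$.

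*Key words and phrases:* Dirichlet process, Gibbs partition, Hellinger process, merging, Poisson-Kingman partition, species sampling prior, sufficientness postulate.

## 1. Introduction

Let $p_j$ be the predictive probability of a species seen $n_j$ times in $n$ observations. Jang, Lee and Lee (2010) related the posterior consistency of a species sampling prior to the condition $\sum_j|p_j-n_j/n|\to0$. In the families they examined, $p_j$ is close to $(n_j-a)/n$ for a constant $a$, and consistency at all diffuse distributions led back to the Dirichlet process and its mixtures. They left open how special the Dirichlet process is in this respect.

Consistency does not single it out; see Hjort (2000), De Blasi, Lijoi and Prünster (2013), and Zhang and Hu (2022). We show that agreement with the empirical frequencies at the scale of the sampling error does single it out, in an asymptotic sense, among all priors. The relevant statistic is

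$$H_n^a=n\sum_j\Big(\sqrt{p_j}-\sqrt{(n_j-a)/n}\Big)^2,\qquad 0\le a<1, \tag{1.1}$$

where the sum is over the observed species.

If $H_n^a\to0$ in probability under the prior predictive law, then over any horizon proportional to $n$ the posterior predicts ties like a Gibbs partition with discount $a$, up to an error that vanishes in total variation. For $a=0$ it predicts them like a Dirichlet process. We assume nothing about the form of the prior, no smoothness of the prediction rule, and no moment bound. For proper species sampling priors there is a converse. We also determine, with the best constant, how many species a prior can generate for given values of $\mathbb EH_n^0$.

Two lines of earlier work are closest to ours. The first characterizes Dirichlet, Pitman-Yor and Gibbs-type priors through an exact functional form of the prediction rule or of the partition probabilities; see Zabell (1982), Gnedin and Pitman (2006), Lee, Quintana, Müller and Trippa (2013), and Bacallado, Battiston, Favaro and Trippa (2017). Our theorems are stability versions of such characterizations, with a tolerance that is necessary and sufficient.

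The second starts from a given prior, or from one absolutely continuous with respect to it, and compares the predictive or posterior distribution with the empirical distribution; see Berti, Crimaldi, Pratelli and Rigo (2009) and Franssen and van der Vaart (2022). We argue in the opposite direction. The merging we obtain is not that of Blackwell and Dubins (1962), since it holds for some priors that are singular to every mixture of Dirichlet processes.

Section 2 contains the definitions. The characterization for general $a$ is proved in Section 3. Section 4 treats the Dirichlet case, the bound on the number of species, and examples.

## 2. Prediction Rules

### 2.1. The model

Let $\Pi$ be a prior on the Borel probability measures of a Polish space. Let $P\sim\Pi$ and, given $P$, let $X_1,X_2,\ldots$ be i.i.d. from $P$. Unless another law is named, all probabilities refer to this joint law $\mathbb P$.

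Write $\mathcal F_n=\sigma(X_1,\ldots,X_n)$. The distinct values among $X_1,\ldots,X_n$, in order of appearance, are $\tilde X_1,\ldots,\tilde X_{k_n}$, with frequencies $n_j=n_{jn}$. Put

$$p_j=p_{jn}=\mathbb E[P\{\tilde X_j\}\mid\mathcal F_n],\qquad \theta_n=n\Big(1-\sum_{j\le k_n}p_j\Big).$$

We use versions of the posterior that are symmetric in the data. The prior is a *proper species sampling prior* if $P=\sum_iP_i\delta_{Y_i}$, where the $Y_i$ are i.i.d. from a diffuse law $\nu$ and independent of the weights (Pitman (1996)).

Let $\pi_r(n)$ be the probability that $X_n$ is the $r$th occurrence of its species. Exchangeability gives the identities underlying the estimator of Good (1953),

$$\mathbb E\sum_{j:n_j=r}\frac{r}{n}=\pi_r(n),\qquad \mathbb E\sum_{j:n_j=r}p_j=\pi_{r+1}(n+1). \tag{2.1}$$

We say that $Z_n\to0$ *in density* if $N^{-1}\sum_{n\le N}\mathbb E\min(1,|Z_n|)\to0$. Equivalently, $Z_n\to0$ in probability outside a set of $n$ of density zero. This is weaker than convergence in probability.

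### 2.2. Gibbs laws

Define $J_m$ by $X_m=\tilde X_{J_m}$. For an integer $L\ge2$, let $\mathcal L_{n,L}$ be the conditional law of $(J_{n+1},\ldots,J_{Ln})$ given $\mathcal F_n$. A law for this vector is a *Gibbs law with discount $a$* if it gives each possible continuation the probability

$$V(k_{Ln})\prod_{j\le k_{Ln}}(1-a)_{n_{j,Ln}-1}, \tag{2.2}$$

where $(x)_r=x(x+1)\cdots(x+r-1)$ and $V\ge0$ may depend on $X_1,\ldots,X_n$.

Adding an observation multiplies the product in (2.2) by $n_j-a$ if it repeats species $j$, and by 1 if it is new. Since $\sum_j(n_{jm}-a)=m-ak_m$, the form (2.2) is preserved when the last observation is summed out. It is also preserved by mixing. Under (2.2), at every step, the probabilities of the observed species are proportional to $n_j-a$.

**Example 1 (Dirichlet Process).** For $\theta\ge0$, let $\mathcal D_{n,L}(\theta)$ be the law of the urn which, after $m\ge n$ observations, repeats species $j$ with probability $n_{jm}/(m+\theta)$ and otherwise produces a new species. It is a Gibbs law with $a=0$. For $\theta>0$, it is $\mathcal L_{n,L}$ under the prior $DP(\theta\nu)$.

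**Example 2 (Pitman-Yor Process).** Here $p_j=(n_j-a)/(n+\theta)$. The law $\mathcal L_{n,L}$ has the form (2.2), and $H_n^a=O(1/n)$.

With $d$ the total variation distance, define

$$\Delta^a_n(L)=\inf_{\mathcal Q}d(\mathcal L_{n,L},\mathcal Q),\qquad \Delta^{DP}_n(L)=\inf_{\theta\ge0}d\big(\mathcal L_{n,L},\mathcal D_{n,L}(\theta)\big),$$

where $\mathcal Q$ ranges over the Gibbs laws with discount $a$. For a species sampling prior the new values are i.i.d. from $\nu$, so these are also distances between predictive laws of the observations themselves.

## 3. Merging with Gibbs Partitions

**Theorem 1.** *Let $0\le a<1$.*

(i) *For any prior, if $H_n^a\to0$ in density, then $P$ is almost surely discrete and $\Delta_n^a(L)\to0$ in probability for every $L$.*

(ii) *For a proper species sampling prior, if $\Delta_n^a(2)\to0$ in probability, then $H_n^a\to0$ in density.*

**Remark 1.** The hypothesis in (i) concerns only the observed species. Because probabilities sum to one, it gives $|\theta_n-ak_n|\le2(nH_n^a)^{1/2}$, which is far too crude to control the arrival of new species. For a Dirichlet process, for instance, $\theta_n$ is bounded. The content of (i) is that exchangeability supplies the missing control.

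**Remark 2.** By dominated convergence, the hypothesis holds if $H_n^a\to0$ in $P_0^\infty$-probability for every true distribution $P_0$, or for $\Pi$-almost every one. The conclusion is in probability for $P_0$ drawn from the prior. We do not claim it at each fixed $P_0$.

We use the following result of Kabanov, Liptser and Shiryaev (1986); see also Jacod and Shiryaev (2003, Chapter IV and Chapter V, Section 4).

**Lemma 1.** *Let $\mu$ and $\mu'$ be two laws of a finite sequence, given by transition kernels, or of a nonexplosive marked point process on a bounded interval, given by intensity kernels. Suppose they have the same initial distribution. Let $\mathsf h$ be the sum, or time integral, along the path of the squared Hellinger distances $\int(\sqrt{dK}-\sqrt{dK'})^2$ between the kernels. For each $\epsilon>0$ there is a $\delta>0$, depending only on $\epsilon$, such that*

$$\mu(\mathsf h>\delta)<\delta\ \Rightarrow\ d(\mu,\mu')<\epsilon,\qquad d(\mu,\mu')<\delta\ \Rightarrow\ \mu(\mathsf h>\epsilon)<\epsilon .$$

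### 3.1. A comparison in continuous time

We embed the sample in continuous time, in the manner of Athreya and Karlin (1968). At time $t=1$ we hold $X_1,\ldots,X_n$. Later observations arrive at the points of a Poisson process of random rate $\xi\sim Gamma(n,1)$. This clock is independent of $(P,X_1,X_2,\ldots)$. Let $N(t)$, $k(t)$, $n_j(t)$ and $\mathcal G_t$ be the sample size, the number of species, the frequencies, and the observed history at time $t$.

Given $\mathcal G_t$, the rate $\xi$ is gamma distributed with mean $N(t)/t$ and is independent of $P$. Hence $N$ is a Yule process in the time $\log t$, and $N(t)/n\to t$ in probability. With $\lambda_j=\xi P\{\tilde X_j\}$,

$$\mathbb E[t\lambda_j\mid\mathcal G_t]=N(t)\,p_{j,N(t)}. \tag{3.1}$$

Fix $T>1$ and suppose $H_m^a\to0$ in density. The Yule process spends expected time $1/m$ in state $m$, so

$$\int_{2T}^{3T}\mathbb E\min(1,H^a_{N(t)})\frac{dt}t\le\sum_{n\le m\le6Tn}\frac{\mathbb E\min(1,H_m^a)}m+\mathbb P(N(3T)>6Tn)\to0 .$$

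We can therefore choose numbers $\tau=\tau_n\in[2T,3T]$ such that

$$H^a_{N(\tau)}\to0\quad\text{in probability}. \tag{3.2}$$

Let $W$ be the set of values first seen in $(1,\tau]$, and let $M=\#W$. Let $M_t$ be the number first seen in $(t,\tau]$. We use two larger filtrations,

$$\mathcal G'_t=\mathcal G_t\vee\sigma(M)\subset\mathcal G_\tau,\qquad \mathcal G''_t=\mathcal G_t\vee\sigma(\xi,P,W).$$

An arrival has *type* $j\ge1$ if it repeats species $j$, and type 0 if it is new. Put

$$g(t)=\int_t^\tau\Big(\frac st\Big)^a\frac{ds}s,\qquad \gamma_0(t)=\frac{M_t}{g(t)},\qquad \gamma_j(t)=n_j(t)-a,\quad 1\le j\le k(t).$$

Define a law $\mathbb Q$ on $\mathcal G'_T$ as follows. The vector $(X_1,\ldots,X_n,M)$ has the same distribution as under $\mathbb P$, and arrivals of type $i$ have intensity $\gamma_i(t)/t$. The value of a new species is drawn from the same $\mathcal G'$-conditional kernel as under $\mathbb P$. Where that kernel is undefined we use a spare point, adjoined to the space if necessary.

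Under $\mathbb Q$, the $M$ discovery times are the order statistics of an i.i.d. sample with density proportional to $s^{a-1}$ on $(1,\tau]$, since this density has hazard $1/(tg(t))$. Once discovered, the species grow as independent birth processes.

**Proposition 2.** *If $P$ is almost surely discrete and (3.2) holds, then $d(\mathbb P,\mathbb Q)\to0$ on $\mathcal G'_T$.*

**Proof.** Throughout, $1\le t\le T$, sums over $i$ run from 0 to $k(t)$, and $C$ denotes constants that depend only on $a$ and $T$.

*Step 1: intensities.* Given $\mathcal G''_1$, the species have independent histories. A species already seen recurs as a Poisson process of rate $\lambda_j$. A member of $W$ with rate $\lambda$ has a discovery time with density proportional to $e^{-\lambda s}$ on $(1,\tau]$, and hence with hazard

$$\eta_\lambda(t)=\frac{\lambda}{1-e^{-\lambda(\tau-t)}}\ge\max\Big(\lambda,\frac1\tau\Big).$$

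So type $i$ has $\mathcal G''$-intensity $\Lambda_i(t)/t$. Here $\Lambda_j(t)=t\lambda_j$ for $j\ge1$, and $\Lambda_0(t)$ is the sum of $t\eta_\lambda(t)$ over the undiscovered members of $W$. By the innovation theorem (Brémaud (1981, Chapter II)), the $\mathcal G'$-intensity is $\alpha_i(t)/t$, where $\alpha_i(t)=\mathbb E[\Lambda_i(t)\mid\mathcal G'_t]$. We take predictable versions of all intensities, which changes no time integral, and set $0/0=0$.

Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, Lemma 1 reduces the proposition to showing that $A(T)\to0$ in probability, where

$$A(t)=\int_1^t\sum_i\frac{(\alpha_i-\gamma_i)^2}{\alpha_i+\gamma_i}\,\frac{ds}s .$$

*Step 2: a representation of $\Lambda_i-\gamma_i$.* For $j\le k(\tau)$, let $s_j$ be the discovery time of species $j$, with $s_j=1$ for $j\le k_n$. Let $R_j=\tau\lambda_j-n_j(\tau)+a$, and define

$$Z_j(t)=R_j\quad(1\le j\le k(t)),\qquad Z_0(t)=\frac1{g(t)}\sum_{j:\,t<s_j\le\tau}g(s_j)R_j .$$

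Given $\mathcal G''_t$ these variables are independent, because they involve different species. We claim that

$$\mathbb E[Z_i(t)\mid\mathcal G''_t]=\Lambda_i(t)-\gamma_i(t),\qquad \operatorname{Var}(Z_i(t)\mid\mathcal G''_t)\le C\Lambda_i(t). \tag{3.3}$$

For $i\ge1$ this holds because $n_i(\tau)-n_i(t)$ is Poisson with mean $(\tau-t)\lambda_i$.

For $i=0$, condition on $\mathcal G''_t$ and consider one undiscovered member of $W$, with rate $\lambda$, discovery time $s$ and residual $R$. Given $s$, the variable $R$ has mean $\lambda s-1+a$ and variance at most $\lambda\tau$. Let $h(x)=xg(x)$. From $xg'(x)+ag(x)=-1$ we get

$$\lambda h(x)-h'(x)=g(x)(\lambda x-1+a)+1 .$$

Since $h(\tau)=0$, it follows that

$$\mathbb E[g(s)R]+1=\eta_\lambda(t)\int_t^\tau\big(\lambda h(x)-h'(x)\big)e^{-\lambda(x-t)}dx=\eta_\lambda(t)\,t\,g(t).$$

Summing over the $M_t$ undiscovered members gives the mean in (3.3).

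For the variance, note that on $[1,\tau]$ the function $g$ is bounded and $h$ is Lipschitz, and that $g(t)\ge\log2$. Also $s-t$ is stochastically smaller than an exponential variable of rate $\lambda$, so $\operatorname{Var}(\lambda h(s))\le C$. Thus $\operatorname{Var}(g(s)R)\le C(1+\lambda)\le C\eta_\lambda(t)$, and (3.3) follows.

*Step 3: the $Z_i$ have small conditional means at time $\tau$.* By (3.1),

$$b_j:=\mathbb E[R_j\mid\mathcal G_\tau]=N(\tau)p_{j,N(\tau)}-(n_j(\tau)-a).$$

If $H^a_{N(\tau)}\le1$, then $\sum_jb_j^2/n_j(\tau)\le9H^a_{N(\tau)}$. Put

$$B=\sum_{j\le k(\tau)}\frac{b_j^2}{n_j(1)+1},$$

with $n_j(1)=0$ for members of $W$.

Condition on $N=N(\tau)$ and on the empirical measure of $X_1,\ldots,X_N$. This fixes the number $b_j$ attached to each observed value. If a value occurs $r$ times, its frequency $Y$ among the first $n$ observations is hypergeometric, and Vandermonde's identity gives

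$$\mathbb E\frac1{Y+1}\le\frac{N+1}{(n+1)(r+1)}\le\frac N{nr}.$$

The conditional mean of $B$ is therefore at most $(N/n)\sum_jb_j^2/n_j(\tau)$. By (3.2), $B\to0$ in probability.

Now $\gamma_j(t)\ge(1-a)(n_j(1)+1)/2$ for $1\le j\le k(t)$. The Cauchy-Schwarz inequality gives $\mathbb E[Z_0(t)\mid\mathcal G_\tau]^2\le CM_tB$. Hence

$$\sum_i\frac{\mathbb E[Z_i(t)\mid\mathcal G_\tau]^2}{\gamma_i(t)}\le CB. \tag{3.4}$$

*Step 4: uniform integrability.* Smallness in probability need not survive a conditional expectation, so (3.4) cannot be carried back to time $t$ directly. We test it against the bounded $\mathcal G'$-predictable processes

$$u_i(t)=\frac{\alpha_i(t)-\gamma_i(t)}{\alpha_i(t)+\gamma_i(t)}\,I(A(t)<1).$$

With $A^*=\min(A(T),1)$,

$$\int_1^T\sum_iu_i(\alpha_i-\gamma_i)\frac{dt}t=\int_1^T\sum_iu_i^2(\alpha_i+\gamma_i)\frac{dt}t=A^*\le1. \tag{3.5}$$

Let $\Gamma=\int_1^T\sum_iu_iZ_i\,dt/t$. It is integrable, since $\sum_i|Z_i|\le C(\xi+N(\tau))$. By (3.3) and (3.5), $\Gamma=A^*+\Gamma_1+\Gamma_2$, where

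$$\Gamma_1=\int_1^T\sum_iu_i(\Lambda_i-\alpha_i)\frac{dt}t,\qquad \Gamma_2=\int_1^T\sum_iu_i\big(Z_i-\mathbb E[Z_i\mid\mathcal G''_t]\big)\frac{dt}t .$$

The term $\Gamma_1$ is the difference of two stochastic integrals of $u$ against the counting processes of the types, one compensated in $\mathcal G'$ and the other in $\mathcal G''$. Each has mean zero and second moment

$$\mathbb E\int_1^T\sum_iu_i^2\Lambda_i\frac{dt}t=\mathbb E\int_1^T\sum_iu_i^2\alpha_i\frac{dt}t\le1 .$$

The term $\Gamma_2$ also has mean zero. By conditional independence and (3.3),

$$\mathbb E\Gamma_2^2\le C\log T\ \mathbb E\int_1^T\sum_iu_i^2\Lambda_i\frac{dt}t\le C.$$

Thus $\mathbb E\Gamma=\mathbb EA^*$ and $\mathbb E\Gamma^2\le C$.

On the other hand, (3.4), (3.5) and the Cauchy-Schwarz inequality give $|\mathbb E[\Gamma\mid\mathcal G_\tau]|\le C\sqrt B$. So $\mathbb E[\Gamma\mid\mathcal G_\tau]$ is bounded in $L^2$ and tends to zero in probability. Its mean $\mathbb EA^*$ therefore tends to zero. ∎

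### 3.2. Proof of Theorem 1

**Proof of (i).** Let $k_{1n}$ be the number of species seen exactly once, and let $q_n$ be their total predictive probability. By the triangle inequality,

$$\Big(\sqrt{q_n}-\sqrt{(1-a)k_{1n}/n}\Big)^2\le \frac{H^a_n}n .$$

Write $P_*=P\{X_1\}$. By (2.1) and dominated convergence,

$$\mathbb Eq_n=\mathbb E[nP_*(1-P_*)^{n-1}]\to0,\qquad \frac{\mathbb Ek_{1n}}n=\mathbb E(1-P_*)^{n-1}\to\mathbb P(P_*=0).$$

Passing to a subsequence along which $H_n^a\to0$ in probability shows that $\mathbb P(P_*=0)=0$. So $P$ is almost surely discrete, and Proposition 2 applies. Take $T=2L$.

We compute the density under $\mathbb Q$ of the times and types of the arrivals in $(1,T]$, given $X_1,\ldots,X_n$ and $M$. An old species whose frequency grows from $r$ to $r'$ contributes $(r-a)_{r'-r}T^{a-r'}$. A species discovered at $s$ that reaches frequency $r'$ contributes a constant times

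$$s^{a-1}\,(1-a)_{r'-1}\,(s/T)^{1-a}\,T^{1-r'}=(1-a)_{r'-1}T^{a-r'}.$$

The remaining factor depends on the history only through $k(T)$. The density is thus a function of $(k(T),N(T))$ times $\prod_j(1-a)_{n_j(T)-1}$.

Restrict to $\{N(T)\ge Ln\}$ and integrate out the times, the observations after the $Ln$th, and $M$. By Section 2.2, the result is a subprobability measure of the form (2.2). Since $\mathbb P(N(T)\ge Ln)\to1$ and $d(\mathbb P,\mathbb Q)\to0$, its expected $\ell^1$ distance from $\mathcal L_{n,L}$ tends to zero. Normalizing it proves (i). ∎

**Proof of (ii).** Apply Lemma 1 to $\mathcal L_{n,2}$ and a nearest Gibbs law. The transition probabilities of the former are the $p_{jm}$. On the observed species, those of the latter are proportional to $n_{jm}-a$. Put

$$c_m=\frac{m-\theta_m}{m-ak_m},\qquad H_m^\circ=\sum_j\Big(\sqrt{mp_{jm}}-\sqrt{c_m(n_{jm}-a)}\Big)^2 .$$

Rescaling a vector to have the norm of a second vector at most doubles the distance between them. Hence $\sum_{n\le m<2n}H_m^\circ/m\to0$ in probability, and so $H^\circ_m\to0$ in density. From now on, let $m\to\infty$ along a set of density one on which $H_m^\circ\to0$ in probability. Since $H_m^a\le2H_m^\circ+2m(c_m-1)^2$, it remains to show that $x_m=\sqrt m(c_m-1)\to0$ in probability.

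Let $Y_m=(mP_*-n_{1m})/\sqrt m$ and $v_m=\mathbb E[Y_m\mid\mathcal F_m]$. Then $\mathbb EY_m^2\le2$ and $|\mathbb E[Y_m\mid P,X_1]|\le m^{-1/2}$. The term $j=1$ of $H_m^\circ$ gives

$$v_m=\frac{n_{1m}-a}m\,x_m+o_P(1).$$

As $n_{1m}/m\to P_*>0$, the sequence $x_m$ is tight and $v_m=P_*x_m+o_P(1)$.

We next show that $x_m$ is nearly a function of $P$. Deleting an observation changes $k_m$ and $k_{1m}$ by at most one, and only if its species has frequency at most two. By the Efron-Stein inequality, their variances given $P$ have expectation at most $m(\pi_1(m)+\pi_2(m))=o(m)$.

Let $U_m$ be the mass of the unobserved atoms. The indicators that atoms are unobserved are negatively correlated, so

$$\mathbb E\operatorname{Var}(mU_m\mid P)\le m^2\,\mathbb E[P_*(1-P_*)^m]=o(m).$$

Also $0\le\mathbb E[k_{1m}-mU_m\mid P]=m\sum_iP_i^2(1-P_i)^{m-1}\le1$. Since $\theta_m=\mathbb E[mU_m\mid\mathcal F_m]$, we obtain $\theta_m=k_{1m}+o_P(\sqrt m)$. Together with $k_m/m\to0$ and the tightness of $x_m$, this yields

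$$x_m=F_m(P)+o_P(1),\qquad F_m(P)=m^{-1/2}\,\mathbb E[ak_m-k_{1m}\mid P].$$

Let $\psi(x)=\max(-1,\min(x,1))$. Then

$$\mathbb E[v_m\psi(v_m)]=\mathbb E[Y_m\psi(v_m)]=\mathbb E\big[Y_m\psi(P_*F_m(P))\big]+o(1)=o(1),$$

where the last step conditions on $(P,X_1)$. So $v_m\to0$ in probability, and hence $x_m\to0$ in probability. ∎

## 4. Merging with the Dirichlet Process

When $a=0$, the function $V$ in (2.2) can be reduced to a single parameter.

**Theorem 3.** *For any prior, if $H_n^0\to0$ in density, then $\Delta_n^{DP}(L)\to0$ in probability for every $L$. For a proper species sampling prior the converse also holds.*

**Proof.** The converse follows from Theorem 1(ii), since $\Delta_n^0\le\Delta_n^{DP}$.

For the direct part, $P$ is discrete by Theorem 1(i). Fix $K\ge4L$ and apply Proposition 2 with initial sample size $\lfloor n/K\rfloor$ and $T=K^2$. Put $t_1=K/2$ and $t_2=2LK$. With $\mathbb P$-probability tending to one, $N(t_1)\le n$ and $N(t_2)\ge Ln$. Let

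$$\hat\theta=\frac{k(t_1)-k(1)}{\log t_1}.$$

Under $\mathbb Q$, given $M$, the logarithms of the discovery times form a uniform sample on $(0,\log\tau]$. A binomial variable $Y$ satisfies $\mathbb E(\sqrt Y-\sqrt{\mathbb EY})^2\le1$. With $\bar\theta=M/\log\tau$, it follows that for $t_1\le t\le t_2$,

$$\mathbb E_{\mathbb Q}\big(\hat\theta^{1/2}-\bar\theta^{1/2}\big)^2\le\frac1{\log t_1},\qquad \mathbb E_{\mathbb Q}\big(\gamma_0(t)^{1/2}-\bar\theta^{1/2}\big)^2\le\frac1{\log(\tau/t)} .$$

Let $\mathbb Q'$ be obtained from $\mathbb Q$ by replacing $\gamma_0(t)$ with $\hat\theta$ for $t>t_1$. For these two laws on $[1,t_2]$, the variable $\mathsf h$ of Lemma 1 has $\mathbb Q$-mean at most $4\log(4L)/\log(K/L)$. Hence $\limsup_nd(\mathbb P,\mathbb Q')$ on $\mathcal G'_{t_2}$ tends to zero as $K\to\infty$.

On $\{N(t_1)\le n\}$, consider the conditional law of $(J_{n+1},\ldots,J_{Ln})$ given $N(t_1)$ and $X_1,\ldots,X_n$. Under $\mathbb P$ it is $\mathcal L_{n,L}$, because the clock is independent of the sample. Under $\mathbb Q'$, continued after $t_2$ with the same rates, it is $\mathcal D_{n,L}(\hat\theta)$. The expected distance between conditional laws is at most twice the distance between the joint laws. Letting $n\to\infty$ and then $K\to\infty$ gives $\mathbb E\Delta_n^{DP}(L)\to0$. ∎

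The total mass in Theorem 3 may vary with $n$ and may tend to infinity. The next theorem limits the resulting number of species. Put

$$S_N=\sum_{n\le N}\frac{\mathbb EH_n^0}{n}.$$

**Theorem 4.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every prior and every $N\ge2$,*

$$\mathbb Ek_N\le\Big(\frac{24}{\pi^4}+\epsilon\Big)(\log N)^2S_N+C_\epsilon\log N. \tag{4.1}$$

*In particular, $\mathbb EH_n^0\to0$ implies $\mathbb Ek_N=o(\log^3N)$. Neither the constant $24/\pi^4$ nor the exponent 3 can be lowered, even among proper species sampling priors with $\mathbb EH_n^0\to0$.*

**Proof.** Let

$$y_r(n)=\sqrt{n\pi_r(n)},\qquad w_r(n)=\sqrt{n\pi_{r+1}(n+1)},\qquad \delta_r(n)=|y_r(n)-w_r(n)|.$$

The function $(\sqrt x-\sqrt y)^2$ is convex and positively homogeneous, so (2.1) gives $\sum_r\delta_r(n)^2\le\mathbb EH_n^0$. Thus the numbers $D_r=\sum_{n\le N}\delta_r(n)^2/n$ satisfy $\sum_rD_r\le S_N$.

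By exchangeability, $n\pi_r(n)=r\pi_{r+1}(n+1)+(n+1-r)\pi_r(n+1)$. For $n>r$ this gives

$$y_r(n+1)^2=\frac{(n+1)\big(ny_r(n)^2-rw_r(n)^2\big)}{n(n+1-r)}\le y_r(n)^2+\frac{r\big(y_r(n)^2-w_r(n)^2\big)}{n-r}.$$

Since $y^2-w^2\le2y|y-w|$, we get $y_r(n+1)\le y_r(n)+r\delta_r(n)/(n-r)$.

Fix an integer $R$ and $\eta>0$, and choose $n_0>R$ with $n_0/(n_0-R)\le1+\eta$. Below, $C$ depends only on $R$ and $\eta$. For $r\le R$ and all $n$,

$$y_r(n)\le\sqrt{n_0}+(1+\eta)\,r\sum_{m<n}\frac{\delta_r(m)}m. \tag{4.2}$$

Let $U=\sum_{n\le N}1/n$. Regard $\delta_r$ as a step function on $[0,U]$ whose $n$th step has length $1/n$. The operator $f\mapsto\int_0^{\cdot}f$ has norm $2U/\pi$ on $L^2[0,U]$, so (4.2) gives

$$K_r:=\sum_{n\le N}\frac{y_r(n)^2}n\le(1+\eta)^3\,\frac{4U^2r^2}{\pi^2}D_r+CU.$$

It also gives $y_r(N)^2\le C(1+US_N)$.

Now $K_r$ is the expected number of species seen at least $r$ times by time $N$, and $y_s(N)^2/s$ is the expected number seen exactly $s$ times. Hence $\mathbb Ek_N\le K_r+C(1+US_N)$ for $r\le R$. Dividing by $r^2$ and summing,

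$$\mathbb Ek_N\sum_{r\le R}\frac1{r^2}\le(1+\eta)^3\frac{4U^2}{\pi^2}S_N+CU(1+S_N).$$

As $\sum_r r^{-2}=\pi^2/6$, taking $R$ large and $\eta$ small proves (4.1) for all $N$ beyond a threshold that depends only on $\epsilon$. Smaller $N$ are covered by $k_N\le N$. Sharpness is proved in Examples 4 and 5. ∎

For the examples we need a way to verify the hypothesis of Theorems 1 and 3. Let $(y_i)$ be a Poisson process on $\mathbb R$ with a positive, locally Lipschitz intensity $f$. Assume that $\int\min(1,e^{-y})f(y)\,dy<\infty$ and $\liminf_{y\to\infty}f(y)>0$. The proper species sampling prior with weights proportional to $e^{-y_i}$ is the Poisson-Kingman prior with Lévy density $f(-\log x)/x$ (Pitman (2003)). Put $\sigma=f'/f$ and $\kappa=(\sigma-a)^2f$.

**Proposition 5.** *For such a prior, if $\int_{-\infty}^0\kappa<\infty$ and $\kappa(y)\to0$ as $y\to\infty$, then $\mathbb EH_n^a\to0$.*

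**Proof.** Let $\Xi=\sum_ie^{-y_i}$ and $P_y=e^{-y}/(e^{-y}+\Xi)$. The lower bound on $f$ gives $\mathbb E\log^+(1/\Xi)<\infty$.

Fix a partition of $\{1,\ldots,n\}$ and its $j$th block, and add a point $y$ to the process. Let $\ell(y)$ be the probability, given the points, that a sample has this partition with the $j$th block on the added atom. By the Mecke formula, the partition has probability $\mathbb E\int\ell f$.

Differentiation gives $\ell'=(nP_y-n_j)\ell$. We have $\ell\le P_y$ and $|\sigma-a|f\le\kappa+f$, so $\ell f$ and its derivative are almost surely integrable. Hence $\int(\ell f)'=0$. Taking expectations,

$$b_j:=np_j-n_j+a=\mathbb E[a-\sigma(\tilde y_j)\mid\mathcal F_n],$$

where $\tilde y_j$ is the point that corresponds to species $j$. For convex $\Phi\ge0$, Jensen's inequality and the Mecke formula then give

$$\mathbb E\sum_j\frac{\Phi(b_j)}{n_j}\le\int\Phi(a-\sigma(y))f(y)\,\omega_n(y)\,dy. \tag{4.3}$$

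Here $\omega_n(y)=\mathbb E[Y^{-1}I(Y\ge1)]$, with $Y\sim Bin(n,P_y)$ given $\Xi$.

We have $\omega_n(y)\le\mathbb E\min\{1,\,nP_y,\,2/(nP_y)\}$, so $\omega_n\to0$ pointwise. Splitting the integral at $\log^+(n/\Xi)$ shows that

$$\int_0^\infty\omega_n\le3+\frac2n\,\mathbb E\log^+\frac n\Xi=O(1).$$

Since $H_n^a\le(1-a)^{-1}\sum_jb_j^2/n_j$, the choice $\Phi(b)=b^2$ gives $\mathbb EH_n^a\le(1-a)^{-1}\int\kappa\,\omega_n\to0$. ∎

**Example 3 (Perturbed Stable Process).** Proposition 5 covers the generalized gamma Lévy densities $cx^{-1-a}e^{-bx}$ with $b>0$, and so the normalized inverse-Gaussian process. It equally covers densities such as $cx^{-1-a}/(1+x)$. Theorem 1 then applies without any calculation of the prediction rule.

**Example 4 (Many Species).** Take $a=0$ and $f=\varphi^2$, so that $\kappa=4\varphi'^2$. Let $\varphi(y)=e^y$ for $y\le0$ and $\varphi(y)=(1+y)^\beta$ for $y>0$, where $0<\beta<1$. Then $\mathbb EH_n^0\to0$. With $u=\log N$,

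$$\mathbb Ek_N=\int f(y)\,\mathbb E[1-(1-P_y)^N]\,dy\ge(1-o(1))\int_0^{u-\sqrt u}\varphi^2. \tag{4.4}$$

The right side is of order $u^{1+2\beta}$, so the exponent 3 in Theorem 4 cannot be lowered.

Almost surely, the number of weights exceeding $x$ is of order $\log^{1+2\beta}(1/x)$ as $x\to0$. Under a Dirichlet process it is $O(\log(1/x))$. This prior and its posteriors are therefore singular to every mixture of Dirichlet processes, although Theorem 3 applies. In particular, the horizon $Ln$ cannot be replaced by an infinite one.

**Example 5 (The Constant $24/\pi^4$).** Keep $a=0$, $f=\varphi^2$, and $\varphi(y)=e^y$ for $y\le0$. Put $u_0=0$ and $u_i=2^{2^i}$ for $i\ge1$. On $[u_{i-1},u_i]$ let

$$\varphi(y)=\varphi(u_{i-1})+u_i^{2/3}\sin\frac{\pi(y-u_{i-1})}{2(u_i-u_{i-1})}.$$

Then $\varphi'(y)\to0$ as $y\to\infty$, so $\mathbb EH_n^0\to0$. Also $\sigma$ is bounded and tends to zero at $+\infty$. Take $u=u_i\to\infty$ and $N=\lfloor e^u\rfloor$. We have $\int_0^u\varphi'^2\sim\pi^2u^{1/3}/8$, and (4.4) gives $\mathbb Ek_N\ge(1-o(1))u^{7/3}/2$.

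For $0<\epsilon<1$, $r\ge1$ and $b\ge-r$,

$$\big(\sqrt{r+b}-\sqrt r\big)^2\le\frac{\Phi(b)}r,\qquad \Phi(b)=\frac{b^2}{4(1-\epsilon)}+4\Big(|b|-\frac\epsilon2\Big)_+^2 .$$

The second term of $\Phi(-\sigma(y))$ vanishes for large $y$, so it has a finite integral against $f$.

The negative binomial identity $\sum_nn^{-1}\binom nrp^r(1-p)^{n-r}=1/r$ shows that $\sum_n\omega_n(y)/n=\pi^2/6$. Moreover, $\sum_{n\le N}\omega_n(y)/n\le\mathbb E\min(\pi^2/6,NP_y)$, and the integral of this bound over $y>u$ is $O(1)$. So (4.3) yields

$$S_N\le\frac{\pi^2}{6(1-\epsilon)}\int_0^u\varphi'^2+O(1)=\frac{(1+o(1))\,\pi^4}{48(1-\epsilon)}\,u^{1/3}.$$

Along these $N$, therefore, $\mathbb Ek_N/\log N\to\infty$ and

$$\liminf\frac{\mathbb Ek_N}{(\log N)^2S_N}\ge\frac{24}{\pi^4}.$$

This completes the proof of Theorem 4.

## 5. Conclusion

For data drawn from the prior, the treatment of the observed species determines the asymptotic form of the whole predictive law of ties over horizons proportional to $n$. Hellinger agreement with $(n_j-a)/n$ to order $o_P(n^{-1/2})$ forces the Gibbs form, and agreement with the empirical frequencies forces the Dirichlet urn. For proper species sampling priors this precision is also necessary, outside a set of sample sizes of density zero.

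The priors that predict like a Dirichlet process in this sense form a larger class than the mixtures of Dirichlet processes. When the agreement holds in quadratic mean, they can generate $(\log n)^{3-\epsilon}$ species on average for any $\epsilon>0$, but not a number of order $\log^3n$.
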